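\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Cond}{Conditions}

\def\rR{\mathbb{R}}
\def\A{{\cal A}}
\def\B{{\cal B}}
\def\E{{\cal E}}
\def\calH{{\cal H}}
\def\bW{{\mathbf W}_{1:n}}
\def\wh{\widehat}
\def\wt{\widetilde}
\def\Gin{G_{\rm in}}
\def\Gout{G_{\rm out}}
\def\refmark{\par\vskip 2mm\noindent\hangindent=20pt\hangafter=1}
\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\Large\bf A Sharp Supremum Norm Lower Bound for\\[1mm] Bayesian Density Deconvolution with\\[2mm] Normal Errors and Polynomial Tails}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vskip 6mm
\begin{center}{\Large\bf Abstract}\end{center}
Sarkar, Pati, Mallick and Carroll (2013) stated that a Dirichlet process mixture of normals deconvolves a density with polynomial tails at the adaptive minimax rate in $L_p$ for $2\le p\le\infty$. We determine how much of this holds for normal errors, a normal base measure and any of their bandwidth priors. The true density is assumed to be positive, to be $\eta$-H\"older with a polynomial envelope, and to have regular tails of exact order $\abs{x}^{-c}$ with $c>3$. We show that posterior draws agree, up to $O\{(\log n)^{-\eta/2}\}$, with an explicit Fourier truncation of the true density whose cutoff is almost sharp. As a consequence the posterior attains the minimax rate $(\log n)^{-\eta/2}$ in $L_p$ for every $1\le p<\infty$, without knowledge of $\eta$ or $c$. In $L_\infty$ it inherits the Lebesgue constant of the truncation, and the rate is $(\log n)^{-\eta/2}\log\log\log n$. For every $\eta$ and $c$ we construct one fixed density at which the posterior error has exactly this order as $n\to\infty$. The stated $L_\infty$ rate is therefore false. The main step is to prove that the observations in the tails force the bandwidth upward, which smooths the posterior although the prior does not.

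\vskip 4mm\noindent
\underline{\bf Some Key Words}: Density deconvolution, Dirichlet process mixtures, Lebesgue constants, Lower bounds, Polynomial tails, Posterior convergence rates.

\vskip 2mm\noindent
\underline{\bf Short Title}: Exact Posterior Rates in Normal Deconvolution

\section{Introduction}

Suppose that a variable $X$ with density $f_X$ is measured with normal error, so that the data are
\[
W_i=X_i+U_i,\qquad U_i\sim\mbox{Normal}(0,1),\qquad i=1,\ldots,n,
\]
with all the $X_i$ and $U_i$ independent. Taking the known error variance to be one is a choice of units. The default Bayesian analysis models $f_X$ by a Dirichlet process mixture (DPMM) of normals with a common bandwidth $h$, a normal base measure and an inverse-gamma prior on $h^2$. We study the resulting posterior $\Pi(\cdot\mid\bW)$ when the $X_i$ are drawn from a fixed density $f_{0X}$.

The frequentist benchmark is classical. Over H\"older balls of smoothness $\eta$ the minimax rate is
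\[
\xi_n=(\log n)^{-\eta/2},
\]
and deconvoluting kernel estimators attain it (Carroll and Hall, 1988; Fan, 1991). Theorem 1 of Sarkar, et al.\ (2013) states that the DPMM posterior attains the minimax rate in $L_p$ for $2\le p\le\infty$, for all supersmooth errors, asking of the tails only that they decay polynomially. The authors single out the case $p=\infty$. Their proof, however, omits a step. It needs the bias of a kernel estimator to be $O(\xi_n)$ at every density in a sieve. The sieve is taken to be the set of all prior realizations, and the bias is bounded only at $f_{0X}$. The omission matters, because the likelihood is almost blind to the high frequencies of $f_X$, and these are large when $h$ is small.

Later work does not settle the question. Donnet, et al.\ (2018) give $L_2$ deconvolution rates for empirical Bayes DPMMs under exponential-type tails. Nguyen (2013), Gao and van der Vaart (2016), Rousseau and Scricciolo (2024) and Bariletto, et al.\ (2026) work with Wasserstein distances, which do not control the density. Naulet and Rousseau (2017) allow polynomial tails, but in regression without measurement error. Closest to our findings is the smooth maximum likelihood estimator of Kim and Sen (2026). Building on Donoho (1988), they estimate the largest normal component of $f_{0X}$, and they keep the bandwidth above $(\log\log n/\log n)^{1/2}$ by construction. We shall see that under polynomial tails the posterior produces a floor of this order by itself.

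In this article we find the exact rates for the unmodified prior. The errors and the base measure are normal, and $f_{0X}$ is a positive $\eta$-smooth density with regular tails of exact order $\abs{x}^{-c}$, $c>3$; see Conditions \ref{cond: prior} and \ref{cond: truth}. We show that the posterior concentrates within $O(\xi_n)$ of an explicit Fourier truncation of $f_{0X}$. This yields the rate $\xi_n$ in $L_p$ for $1\le p<\infty$ and the rate $\xi_n\log\log\log n$ in $L_\infty$. An example shows that the last factor cannot be removed. Thus, on this class, the statement of Sarkar, et al.\ (2013) is correct for finite $p$, extends to $1\le p<2$, and fails for $p=\infty$. We know of no earlier lower bound for this posterior, and of no complete proof of an $L_p$ rate for it under polynomial tails.

The mechanism is as follows. A normal base measure makes distant atoms expensive, so the posterior covers the tails of the data with too few of them. A wider kernel then fits the tails better, and this pushes $h$ up. The push is opposed by the centre of the data, where the mixing distribution has to stay nonnegative. With $T\simeq(\log n)^{1/2}$ the highest frequency that the posterior has to fit, the push prevails as long as $\exp(-h^2T^2/2)$ is much larger than $T^{-\eta}$. This gives adaptation. But with such a bandwidth the normal kernel damps frequencies by a constant factor in every band of width $T/\log T$ beyond $T$. The cutoff is thus nearly sharp, and its Lebesgue constant is of order $\log\log T$. This differs from the known obstacles to Bayesian adaptation in pointwise and supremum losses, which come from a mismatch between the loss and the $L_2$ geometry of the likelihood (Arbel, et al., 2013; Hoffmann, et al., 2015).

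Section \ref{sec: main} states the results. Section \ref{sec: suff} reduces them to a bound on the fit and a bound on the bandwidth. These two bounds are derived in Section \ref{sec: aux}, and Section \ref{sec: proofs} completes the proofs. Section \ref{sec: discussion} is a discussion. The reduction of Section \ref{sec: suff} is proved in the Appendix.

\section{Notations}

We write $\varphi_v$ for the normal density with mean zero and variance $v$, $\star$ for convolution, $\wh f(t)=\int e^{itx}f(x)dx$ for the Fourier transform and $\check m$ for the inverse transform of $m$. The total mass of a measure $G$ is $\abs{G}$. We put $f_W=f_X\star\varphi_1$ and $f_{0W}=f_{0X}\star\varphi_1$. The law with density $f_{0W}$ is $P_0$, and $E_0$ is expectation when the data are drawn from it. The number of observations in a set $I$ is $N(I)$.

For $c>3$ let $\rho(x)=(1+x^2)^{-c/2}$ and $\norm{f}_\rho=\sup\abs{f}/\rho$. Define
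\[
\kappa=\max\left(\frac{3}{c+2},\frac{2}{c-1}\right)<1,\qquad
T=\{(1-\kappa)\log n\}^{1/2},\qquad D=\frac{T}{\log T}.
\]
Thus $ne^{-T^2}=n^\kappa$, $T^{-\eta}\simeq\xi_n$ and $\log\log T\simeq\log\log\log n$.

The symbols $\precsim$, $\succsim$ and $\simeq$ hide constant factors, while $\precapprox$ and $\succapprox$ hide a fixed power of $\log n$. These constants, and the generic constant $C$, depend only on the prior and on the constants in Conditions \ref{cond: truth}. A sequence is \emph{negligible} if it is $o\{n^\kappa(\log n)^{-A}\}$ for every $A$. We write $s_n$ for a nonrandom negligible sequence that may change from line to line. All inequalities are asserted for large $n$.

We use two kernels. Fix an even $C^\infty$ function $\wh V$ that equals one on $[-1/2,1/2]$ and zero outside $[-1,1]$, and define $V_S$ by $\wh V_S(t)=\wh V(t/S)$. Next fix an even $C^\infty$ probability density $b$ supported on $[-1,1]$, and let $\omega=\wh b$. Then $\omega$ is a real Schwartz function with $\omega\ge1/2$ on $[-1,1]$. For $S>D$ put
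\begin{equation}\label{eq: K}
K_S(y)=\omega(Dy)\frac{\sin(Sy)}{\pi y},\qquad
\wh K_S(t)=\int 1\{\abs{t}\le S+Dz\}\,b(z)\,dz .
\end{equation}
So $\wh K_S(t)=1$ for $\abs{t}\le S-D$, $\wh K_S(t)=0$ for $\abs{t}\ge S+D$, and $\vert\wh K_S^{(j)}\vert\precsim D^{-j}$.

\section{Main Results}\label{sec: main}

The prior sets $f_X=F\star\varphi_{h^2}$, where $F$ and $h$ are independent.

\begin{Cond}\label{cond: prior}
1. $F$ is a Dirichlet process with precision $\alpha>0$ and base measure $P_{0\mu}=\mbox{\rm Normal}(\mu_0,\tau^2)$.
2. The prior $P_{0h}$ of $h>0$ has a density that is $\succsim\exp(-C_1h^{-C_2})$ near zero, for some $C_1,C_2>0$.
\end{Cond}

The second condition is the one imposed by Sarkar, et al.\ (2013). It covers inverse-gamma and Weibull priors on any positive power of $h$. By translation we take $\mu_0=0$ in the proofs.

\begin{Cond}\label{cond: truth}
For some $\eta>0$, $c>3$ and $\gamma\in(0,1]$, and with $k=\lceil\eta\rceil-1$, the following hold for all $x\in\rR$ and $\abs{y}\le1$.
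\begin{enumerate}
\item $f_{0X}(x)\simeq\rho(x)$.
\item $\vert f_{0X}^{(j)}(x)\vert\precsim\rho(x)$ for $j\le k$, and $\vert f_{0X}^{(k)}(x+y)-f_{0X}^{(k)}(x)\vert\precsim\rho(x)\abs{y}^{\eta-k}$.
\item $\abs{f_{0X}(x+y)-f_{0X}(x)}\precsim\rho(x)(1+\abs{x})^{-\gamma}$.
\end{enumerate}
\end{Cond}

Student $t$ densities with more than two degrees of freedom qualify. So do their finite mixtures, and all positive densities obtained from these by adding a compactly supported $\eta$-H\"older function. Our first result locates the posterior.

\begin{Thm}\label{thm: representation}
Under Conditions \ref{cond: prior} and \ref{cond: truth} there is a constant $M$ such that
\[
E_0\Pi\Big(\sup_{1\le p\le\infty}\norm{f_X-K_T\star f_{0X}}_p>M\xi_n\ \Big|\ \bW\Big)\to0 .
\]
If also $\int h^{-1}dP_{0h}<\infty$, as for an inverse-gamma prior on $h^2$, then the posterior mean $\bar f_X$ satisfies $\sup_p\Vert\bar f_X-K_T\star f_{0X}\Vert_p\le M\xi_n$ with probability tending to one.
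\end{Thm}

\begin{Thm}\label{thm: upper}
Under Conditions \ref{cond: prior} and \ref{cond: truth} there are constants $M_p$ such that
\begin{gather*}
E_0\Pi(\norm{f_X-f_{0X}}_p>M_p\,\xi_n\mid\bW)\to0,\qquad 1\le p<\infty,\\
E_0\Pi(\norm{f_X-f_{0X}}_\infty>M_\infty\,\xi_n\log\log\log n\mid\bW)\to0 .
\end{gather*}
\end{Thm}

Both theorems hold uniformly over densities that satisfy Conditions \ref{cond: truth} with the same constants. The next result is the matching lower bound.

\begin{Thm}\label{thm: lower}
For every $\eta>0$ and $c>3$ there are a density $f_{0X}$ satisfying Conditions \ref{cond: truth} and a constant $\delta>0$ such that, for every prior satisfying Conditions \ref{cond: prior},
\[
E_0\Pi(\norm{f_X-f_{0X}}_\infty\ge\delta\,\xi_n\log\log\log n\mid\bW)\to1 .
\]
If $\int h^{-1}dP_{0h}<\infty$, then with probability tending to one $\bar f_X$ obeys the same lower bound, while the supremum norm credible ball around $\bar f_X$ of any fixed level in $(0,1)$ has radius $O(\xi_n)$. The coverage of that ball thus tends to zero, even if its radius is multiplied by a factor that is $o(\log\log\log n)$.
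\end{Thm}

The density in Theorem \ref{thm: lower} is $\eta$-H\"older and has polynomial tails, and the normal error density meets the integrability requirements of Sarkar, et al.\ (2013). The theorem therefore contradicts the case $p=\infty$ of their Theorem 1.

The benchmark $\xi_n$ is the right one for our class, in every $L_p$, by the usual arguments. The deconvoluting kernel estimator with kernel $V_S$ and $S=(\log n)^{1/2}/2$ has bias $O(\xi_n)$ by Lemma \ref{lem: multiplier} below. Its stochastic error has expected supremum norm at most $n^{-1/2}\int_{-S}^Se^{t^2/2}dt=o(\xi_n)$. The extra factor in Theorem \ref{thm: lower} is thus a defect of the posterior and not of the problem. In the other direction, take $S=2(\log n)^{1/2}+1$ and add a small fixed multiple of $S^{-\eta}\omega(x)\cos(Sx)$ to the density proportional to $\rho$. This preserves Conditions \ref{cond: truth} with constants free of $n$ and moves the density by order $\xi_n$ in $L_p$. The change $g$ in $f_{0W}$ has $\norm{g}_1\precsim\Vert\wh g\Vert_2+\Vert\wh g'\Vert_2\precsim Sn^{-2}$. The two densities cannot be distinguished, so no procedure beats $\xi_n$ uniformly.

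\section{Sufficient Conditions for Fourier Truncation}\label{sec: suff}

Theorem \ref{thm: representation} follows from a deterministic statement, proved in the Appendix.

\begin{Thm}\label{thm: suff}
Assume Conditions \ref{cond: truth} and fix $A>0$. Let $F$ be a probability measure and suppose that $f_X=F\star\varphi_{h^2}$ satisfies
\begin{gather}
\norm{f_W-f_{0W}}_1\le(\log n)^Ae^{-T^2/2},\label{eq: fit}\\
h^2T^2/2\ge\eta\log T-A.\label{eq: bandwidth}
\end{gather}
Then $\norm{f_X-K_T\star f_{0X}}_p\precsim T^{-\eta}$ uniformly in $1\le p\le\infty$, with a constant that depends on $A$ but not on $(F,h)$.
\end{Thm}

Condition (\ref{eq: fit}) comes from a prior mass argument. Condition (\ref{eq: bandwidth}) cannot be obtained in that way. The prior mass we can guarantee near the truth is $\exp\{-n^{\kappa+o(1)}\}$, and the prior probability that (\ref{eq: bandwidth}) fails is far larger. We shall instead compare marginal likelihoods at two bandwidths.

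\section{Auxiliary Results}\label{sec: aux}

Conditions \ref{cond: prior} and \ref{cond: truth} are in force throughout. Since $\rho(x-y)\precsim\rho(x)(1+\abs{y})^c$, parts 1 and 3 of Conditions \ref{cond: truth} also hold for $f_{0W}$.

\subsection{Band-Limited Approximations}

Let $q=\lceil c\rceil+2$. We say that a smooth function $m$ has \emph{size $A$ at scale $\Delta\ge1$} if $\int\vert m^{(j)}\vert\le A\Delta^{1-j}$ for $0\le j\le q$.

\begin{Lem}\label{lem: multiplier}
If $m$ has size $A$ at scale $\Delta$, then $\abs{\check m(y)}\precsim A\Delta(1+\Delta\abs{y})^{-q}$. Hence $\norm{\check m}_1\precsim A$ and $\norm{\check m\star f}_\rho\precsim A\norm{f}_\rho$. Moreover,
\begin{align}
\norm{f_{0X}-V_S\star f_{0X}}_\rho&\precsim S^{-\eta}&&\mbox{for } S\ge1,\label{eq: bias}\\
\norm{(K_S-K_T)\star f_{0X}}_\rho&\precsim T^{-\eta}&&\mbox{for }\abs{S-T}\le2D.\label{eq: shift}
\end{align}
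\end{Lem}

\begin{proof}
The bound on $\check m$ follows on integrating by parts $q$ times. It gives $\int\abs{\check m(y)}(1+\abs{y})^cdy\precsim A$, and so the two norm bounds. The Taylor remainder of order $k$ of $f_{0X}$ at $x$ with increment $y\in\rR$ is $O\{\rho(x)\abs{y}^\eta(1+\abs{y})^c\}$. Since $V_1$ is a Schwartz function with integral one and vanishing moments, (\ref{eq: bias}) follows. Finally, $\wh K_S-\wh K_T$ has size $O(1)$ at scale $D$ and vanishes on the support of $\wh V_{T/2}$. We may therefore replace $f_{0X}$ by $f_{0X}-V_{T/2}\star f_{0X}$ in (\ref{eq: shift}) and use (\ref{eq: bias}).
\end{proof}

The next lemma shows that a large bandwidth is compatible with a nonnegative mixing density. Correcting the mixing density for the kernel is an idea used by Kruijer, et al.\ (2010) and Scricciolo (2014). Here we need the admissible value of $\exp(h^2T^2/2)$ up to a constant factor. For a constant $\epsilon_0\in(0,1)$ define
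\[
h_n^2=2T^{-2}\log(\epsilon_0T^\eta),\qquad \wt f=K_{T+2D}\star f_{0W},\qquad \epsilon_n=\Vert\wt f/f_{0W}-1\Vert_\infty .
\]

\begin{Lem}\label{lem: feasible}
If $\epsilon_0$ is small enough, then for each $h\le h_n$ there is a density $g_h$ with $f_{0X}/2\le g_h\le2f_{0X}$ and $g_h\star\varphi_{1+h^2}=\wt f$. The sequence $n\epsilon_n^2$ is negligible.
\end{Lem}

\begin{proof}
Put $\Gamma(t)=\exp(h^2t^2/2)$ and
\[
m_1=\Gamma\wh K_{T+2D},\qquad m_2=\Gamma\wh V_{T/2},\qquad m_3=(\Gamma-1)\wh V_{\sqrt T}.
\]
Let $g_h=\check m_1\star f_{0X}$. It has integral one and satisfies $g_h\star\varphi_{1+h^2}=\wt f$.

Write $T_1=T+3D$. Since $h_n^2TD\to2\eta$ and $h_nD\to0$, we have $\vert\Gamma^{(j)}\vert\precsim D^{-j}\Gamma$ on $[-T_1,T_1]$, and
\[
\int_0^{T_1}\Gamma(t)dt\le\int_0^{T_1}e^{h_n^2T_1t/2}dt\le\frac{2e^{h_n^2T_1^2/2}}{h_n^2T_1}\precsim D\epsilon_0T^\eta,
\]
with constants free of $\epsilon_0$. So $m_1$ has size $O(\epsilon_0T^\eta)$ at scale $D$. As $\Gamma\le T^{\eta/4}$ on $[-T/2,T/2]$, the function $m_2$ has size $O(T^{\eta/4}\log T)$ at scale $D$. Also $m_3$ has size $O(h_n^2T)$ at scale $\sqrt T$. Now
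\[
m_1-1=m_1(1-\wh V_{T/2})+m_2(1-\wh V_{\sqrt T})+m_3-(1-\wh V_{\sqrt T}).
\]
Lemma \ref{lem: multiplier} therefore gives
\[
\norm{g_h-f_{0X}}_\rho\precsim\epsilon_0+T^{-\eta/4}\log T+h_n^2T+T^{-\eta/2}=\epsilon_0+o(1).
\]
This proves the first claim, because $f_{0X}\simeq\rho$.

The function $(\wh K_{T+2D}-1)e^{-t^2/2}$ vanishes for $\abs{t}\le T+D$, so it has size $O\{T^qe^{-(T+D)^2/2}\}$ at scale one. Hence $n\epsilon_n^2\precsim n^\kappa T^{2q}e^{-2TD}$. This is negligible because $TD\simeq\log n/\log\log n$.
\end{proof}

We fix such an $\epsilon_0$ and put $\calH_n=\{h>0:h_n^2-T^{-2}\le h^2\le h_n^2\}$. This interval has length at least $T^{-2}/2$ and lies to the right of $1/T$. By Conditions \ref{cond: prior},
\begin{equation}\label{eq: h mass}
P_{0h}(\calH_n)\ge e^{-s_n}.
\end{equation}

\subsection{Concentration Results for the Likelihood}

Let $G$ be a gamma process with law $\Pi_G$. Its masses on disjoint sets $I$ are independent gamma variables with shapes $\alpha P_{0\mu}(I)$ and scale one. Then $F=G/\abs{G}$ has the required prior and is independent of $\abs{G}$ (Ferguson, 1973). With $v=1+h^2$ define
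\begin{gather*}
\ell(G,v)=\sum_{i=1}^n\log\frac{G\star\varphi_v}{f_{0W}}(W_i)-n(\abs{G}-1),\\
Z(h)=\int e^{\ell(G,v)}\,\Pi_G(dG),\qquad Z=\int Z(h)\,P_{0h}(dh).
\end{gather*}
We have $e^{\ell(G,v)}=(\abs{G}e^{1-\abs{G}})^n\prod_i(f_W/f_{0W})(W_i)$. Hence the posterior of $(F,h)$ is the image of $Z^{-1}e^{\ell}\,d\Pi_G\,dP_{0h}$, and
\begin{equation}\label{eq: mean one}
E_0e^{\ell(G,v)}=(\abs{G}e^{1-\abs{G}})^n\le1 .
\end{equation}
For a function $g\ge0$ put
\[
\ell_R(g)=\sum_{\abs{W_i}\le R}\log\frac{g}{f_{0W}}(W_i)-n\int_{-R}^R(g-f_{0W}),\qquad
H_R^2(g)=\int_{-R}^R(g^{1/2}-f_{0W}^{1/2})^2,
\]
and let $H=H_\infty$. For $g=G\star\varphi_v$,
\begin{equation}\label{eq: split}
\ell(G,v)=\ell_R(g)+\sum_{\abs{W_i}>R}\log\frac{g}{f_{0W}}(W_i)-n\int_{\abs{x}>R}(g-f_{0W}).
\end{equation}
We shall use the following quantities:
\begin{gather*}
a_n=n^{1/(c+2)},\qquad \bar a_n=n^{1/(c-1)}\log n,\qquad r=\lceil\log n\rceil,\\
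\zeta=\gamma/20,\qquad\epsilon=\zeta/c,\qquad R_0=\lceil a_n^{1-\epsilon}\rceil .
\end{gather*}
Note that $n=a_n^{c+2}$ and $a_n^3\le n^\kappa$. Any power of $a_n$ with exponent below three is negligible.

\begin{Lem}\label{lem: data}
There is an event $\Omega_n$, of probability tending to one, on which the following hold for all intervals $I$ and all integers $1\le R\le n$.
\begin{enumerate}
\item[(a)] $\max_i\abs{W_i}\le\bar a_n$.
\item[(b)] $\abs{N(I)-nP_0(I)}\precsim\{nP_0(I)\log n\}^{1/2}+\log n$.
\item[(c)] $\ell_R(\wt f)\ge-s_n$.
\item[(d)] $\ell_R(g)\le-nH_R^2(g)+CR(\log n)^2$ for all $g=G\star\varphi_v$ with $\abs{G}\le2$ and $v\ge1$.
\end{enumerate}
\end{Lem}

\begin{proof}
Part (a) holds because $nP_0(\abs{W}>\bar a_n)\precsim(\log n)^{1-c}$. For (b), apply Bernstein's inequality to the $O(n^2)$ intervals whose endpoints are quantiles of $P_0$ of orders $j/n$, and bracket any other interval by two of these. For (c), the inequality $\log(1+x)\ge x-x^2$ for $\abs{x}\le1/2$ bounds $\ell_R(\wt f)+n\epsilon_n^2$ from below by a centred sum of $n$ independent terms, each with range at most $2\epsilon_n$. By Hoeffding's inequality this sum exceeds $-n^{1/2}\epsilon_n\log n$ for all $R\le n$, with probability tending to one. Now use Lemma \ref{lem: feasible}.

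Part (d) is a bracketing argument in the manner of Wong and Shen (1995). Fourier inversion gives
\begin{equation}\label{eq: derivatives}
\Vert\varphi_v^{(j)}\Vert_\infty\le(j!)^{1/2},\qquad v\ge1 .
\end{equation}
On each unit interval, $g$ therefore differs from a polynomial of degree $r$ with bounded coefficients by less than any power of $1/n$. Rounding the coefficients produces a family of at most $\exp\{CR(\log n)^2\}$ functions such that each $g$ satisfies $g\le g^+\le g+n^{-4}$ on $[-R,R]$ for some member $g^+$. For fixed $g^+\ge0$ the inequality $1+x\le e^x$ gives
\[
E_0e^{\ell_R(g^+)/2}\le\exp\Big[n\int_{-R}^R\Big\{(g^+f_{0W})^{1/2}-\frac{g^++f_{0W}}2\Big\}\Big]=e^{-nH_R^2(g^+)/2}.
\]
Markov's inequality and a union bound yield (d) for all $g^+$ and $R$, with a larger $C$. Finally, $\ell_R(g)\le\ell_R(g^+)+1$ and $nH_R^2(g)\le nH_R^2(g^+)+1$.
\end{proof}

Take $R=\lceil a_n\rceil$ in (\ref{eq: split}). On $\Omega_n$ there are $O(a_n^3)$ observations outside $[-R,R]$, and each contributes at most $C\log n$. Also $H^2(g)\le H_R^2(g)+\int_{\abs{x}>R}(g+f_{0W})$. So on $\Omega_n$,
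\begin{equation}\label{eq: global upper}
\ell(G,v)\le-nH^2(G\star\varphi_v)+Cn^\kappa\log n\qquad\mbox{for }\abs{G}\le2,\ v\ge1 .
\end{equation}

\subsection{Prior Mass Conditions}

For a given $R$, let $\Gin$ and $\Gout$ be the restrictions of $G$ to $[-R,R]$ and to its complement. They are independent under $\Pi_G$.

\begin{Lem}\label{lem: prior}
Let $R\le n$ be a positive integer. Let $\nu$ be a measure with $\abs{\nu}\le3$, carried by points $\theta_1,\ldots,\theta_l\in[-R,R]$, where $1\le l\le n$. There is a set $\E$ with
\[
\Pi_G(\Gin\in\E)\ge\exp\Big\{-C\sum_{j=1}^l(\theta_j^2+\log n)\Big\}
\]
such that, on $\Omega_n$, $\ell(G,v)\ge\ell(\nu+\Gout,v)-2$ whenever $\Gin\in\E$ and $v\ge1$.
\end{Lem}

\begin{proof}
Divide $[-R,R]$ into intervals of length $n^{-3}$. Let $\E$ require that $\nu(I)\le G(I)\le\nu(I)+n^{-3}$ for each interval $I$ that contains some $\theta_j$, and that the other intervals have total mass at most $n^{-3}$. A gamma density with shape $a\le1$ is $\succsim a$ on $(0,4]$. An interval containing $\theta_j$ has shape at least $n^{-3}\exp\{-C(\theta_j^2+1)\}$. The last requirement has probability $\succsim n^{-3\alpha}$. Independence now gives the bound on the prior mass. On $\E$ we have $\abs{\Gin}\le\abs{\nu}+1/n$ and $\Gin\star\varphi_v\ge e^{-1/n}\nu\star\varphi_v$ on $[-n,n]$, which gives the bound on $\ell$.
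\end{proof}

\begin{Lem}\label{lem: centre}
Let $R\in[R_0,2a_n]$ be an integer and let $h\le h_n$. There is a nonrandom measure $\nu_{R,h}$ on $[-R,R]$, with $O(R\log n)$ atoms and mass at most one, such that on $\Omega_n$, uniformly in $R$ and $h$,
\begin{equation}\label{eq: centre}
\sum_{\abs{W_i}\le R}\log\frac{\nu_{R,h}\star\varphi_{1+h^2}}{f_{0W}}(W_i)-n\{\abs{\nu_{R,h}}-P_0[-R,R]\}\ge-s_n .
\end{equation}
\end{Lem}

\begin{proof}
We match moments, as in Ghosal and van der Vaart (2001). On each unit interval of $[-R,R]$, Carath\'eodory's theorem provides $r+1$ atoms with the same moments of orders $0,\ldots,r$ as the restriction of $g_h$. Let $\nu=\nu_{R,h}$ consist of all these atoms, and let $v=1+h^2\le2$. By (\ref{eq: derivatives}), $\nu\star\varphi_v$ and $(g_h1_{[-R,R]})\star\varphi_v$ differ by at most $2\{(r+1)!\}^{-1/2}$. The part of $g_h$ outside $[-R,R]$ contributes at most $e^{-r^2/4}$ to $\wt f(x)$ when $\abs{x}\le R-r$. Both errors are smaller than any power of $1/n$, while $f_{0W}\succsim1/n$ on $[-R,R]$. Therefore
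\[
\nu\star\varphi_v\ge e^{-1/n}\wt f\ \mbox{ on }[-R+r,R-r],\qquad \nu\star\varphi_v\succsim f_{0W}\ \mbox{ on }[-R,R].
\]
Likewise $\abs{\nu}\le\int_{-R-r}^{R+r}\wt f+1/n$. By Lemma \ref{lem: data}(b), $O(nrR^{-c})$ observations satisfy $R-r<\abs{W_i}\le R$. The left side of (\ref{eq: centre}) is thus at least $\ell_{R-r}(\wt f)-CnrR^{-c}-2$. Since $nR^{-c}\le a_n^{2+\zeta}$, Lemma \ref{lem: data}(c) finishes the proof.
\end{proof}

\begin{Lem}\label{lem: denominator}
There is a constant $A_0\ge2$ such that $Z\ge e^{-\Lambda_n}$ on $\Omega_n$, where $\Lambda_n=n^\kappa(\log n)^{A_0}$.
\end{Lem}

\begin{proof}
Let $R=\lceil a_n\rceil$ and $h\in\calH_n$. For each of the $O(\log n)$ values $x=2^jR\le\bar a_n$, $j\ge0$, put $\Delta_x=(x^{c+2}/n)^{1/3}$. In each of $[x,2x]$ and $[-2x,-x]$ place $\lceil x/\Delta_x\rceil$ atoms of mass $1/n$, so that every point is within $\Delta_x$ of an atom. Let $\nu$ be the sum of $\nu_{R,h}$ and these atoms. For $a_n\le x\le\bar a_n$ we have
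\[
nx^{1-c}\Delta_x^2=x^3/\Delta_x=n^{1/3}x^{(7-c)/3}\precapprox n^\kappa,\qquad
\Delta_x^2\precapprox x^2\precapprox n^\kappa,\qquad nx^{1-c}\le n^\kappa .
\]
For the first bound it is enough to check the two endpoints, and this is the origin of $\kappa$. It follows that the atoms of $\nu$ satisfy $\sum_j(\theta_j^2+\log n)\precapprox n^\kappa$. In particular the added mass is $\precapprox n^{\kappa-1}$.

There are $O(nx^{1-c}+\log n)$ observations with $x<\abs{W_i}\le2x$. At each of them $\log(\nu\star\varphi_v/f_{0W})\ge-\Delta_x^2-2\log n$. Together with (\ref{eq: centre}) this gives $-\ell(\nu,v)\precapprox n^\kappa$. Now apply Lemma \ref{lem: prior} on the interval $[-n,n]$. With probability $\succsim n^{-\alpha}$ the mass of $G$ outside that interval is at most $1/n$, and then it lowers $\ell$ by at most one. Hence $-\log Z(h)\precapprox n^\kappa$ uniformly on $\calH_n$, and (\ref{eq: h mass}) completes the proof.
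\end{proof}

\subsection{The Tail Observations and the Bandwidth}

We first find a region in which the posterior leaves gaps between its atoms. Put
\[
x_n=\begin{cases}a_n(\log n)^{A_0}&\mbox{if }c\ge7,\\ n^{1/(c-1)}(\log n)^{-(A_0+2)/(c-3)}&\mbox{if }3<c<7.\end{cases}
\]
Divide $[x_n,2x_n]$ into $L_n=\lceil21\tau^2\Lambda_n/x_n^2\rceil$ \emph{cells} of length $d_n=x_n/L_n$. In both cases $\Lambda_n/x_n^2\to\infty$, so $d_n\simeq x_n^3/\Lambda_n$. Substitution gives
\begin{equation}\label{eq: cells}
x_n>2R_0,\qquad d_n\to\infty,\qquad nd_nx_n^{-c}\succsim(\log n)^2,\qquad nx_n^{1-c}d_n^2\succapprox n^\kappa .
\end{equation}
Call a cell $I$ \emph{empty} if $G(I)\le e^{-n^3}$. Let $\A(v)$ be the set of $G$ such that $\abs{G}\le2$, $nH^2(G\star\varphi_v)\le3\Lambda_n$, and at least half of the cells are empty.

\begin{Lem}\label{lem: regular}
For every $v\ge1$, $E_0\{1_{\Omega_n}\int_{\A(v)^c}e^{\ell(G,v)}\Pi_G(dG)\}\le e^{-2\Lambda_n}$.
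\end{Lem}

\begin{proof}
A gamma variable with shape $a\le1$ exceeds $e^{-n^3}$ with probability at most $2a(n^3+1)$. Each cell has shape at most $\alpha\exp\{-x_n^2/(2\tau^2)\}$, so it is nonempty with probability at most $\exp\{-x_n^2/(3\tau^2)\}$. By independence, half of the cells or more are nonempty with probability at most $2^{L_n}\exp\{-L_nx_n^2/(6\tau^2)\}\le e^{-3\Lambda_n}$. By (\ref{eq: mean one}) these $G$ contribute at most $e^{-3\Lambda_n}$, and those with $\abs{G}>2$ contribute at most $(2/e)^n$. By (\ref{eq: global upper}) the remaining $G\notin\A(v)$ contribute at most $\exp(-3\Lambda_n+Cn^\kappa\log n)$.
\end{proof}

Let $G\in\A(v)$ and $g=G\star\varphi_v$. A normal law centred outside $(-R_0,R_0)$ puts at least half of its mass outside that interval. Hence
\begin{equation}\label{eq: tail mass}
G(\abs{\theta}\ge R_0)\le2\int_{\abs{x}\ge R_0}g\le4H^2(g)+4P_0(\abs{W}\ge R_0)\precsim\Lambda_na_n^{(c-1)\epsilon}/n .
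\end{equation}
Also $\vert\abs{G}^{1/2}-1\vert\le H(g)\to0$. Since $\int_{\abs{x}\ge R_0}g\to0$, it follows that $G[-R_0,R_0]\ge1/2$.

The next lemma says that widening the kernel improves the fit in the tails. It is a sample version of de Bruijn's identity (Stam, 1959), and it holds uniformly in $G$.

\begin{Lem}\label{lem: heat}
On $\Omega_n$, uniformly over $v,w\in[1,2]$, $G\in\A(v)$ and $R\in[R_0,2R_0]$,
\[
\frac{\partial}{\partial w}\sum_{\abs{W_i}>R}\log(G\star\varphi_w)(W_i)\succapprox n^\kappa .
\]
\end{Lem}

\begin{proof}
Let $u=\log(G\star\varphi_w)$. By the heat equation the derivative equals $\frac12\sum_{\abs{W_i}>R}(u''+u'^2)(W_i)$. Given $x$, let $\theta$ have the law $Q_x$ proportional to $\varphi_w(x-\theta)G(d\theta)$, and put $Y=(\theta-x)/w$. Then
\begin{equation}\label{eq: cgf}
\log Ee^{zY}=u(x+z)-u(x)+z^2/(2w).
\end{equation}
Thus $u'(x)=EY$, $u''(x)=\mbox{var}(Y)-1/w\ge-1$ and $u'''(x)=E(Y-EY)^3$. It suffices to prove that
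\begin{equation}\label{eq: two sums}
\sum_{\abs{W_i}>R}(u''+u'^2/2)(W_i)\ge-s_n,\qquad\sum_{\abs{W_i}>R}u'(W_i)^2\succapprox n^\kappa .
\end{equation}

\noindent{\bf First Sum:} Let $J=a_n^\zeta$. Starting at $\pm R$ and moving outward, cover $\{R<\abs{x}\le a_n^{1+\epsilon}\}$ by consecutive blocks of length $J^2$. The observations beyond the blocks number $O\{a_n^{3-(c-1)\epsilon}\}$, which is negligible, and each contributes at least $-1$.

Fix a block $B$, and let $\lambda$ be the value of $nf_{0W}$ at its midpoint. Then $\lambda\succsim a_n^{2-\zeta}$, so $\lambda\ge J^{20}$. By Conditions \ref{cond: truth}.3, the relative variation of $f_{0W}$ over $B$ is $O(J^2R_0^{-\gamma})=O(J^{-8})$. Lemma \ref{lem: data}(b) therefore gives
\begin{equation}\label{eq: discrepancy}
\abs{N(I)-\lambda\,\mbox{length}(I)}\le\lambda J^{-5}\qquad\mbox{for all intervals }I\subset B .
\end{equation}
Let $B'$ be obtained from $B$ by removing an interval of length $J$ at each end.

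Suppose first that $\abs{u'}>J$ somewhere on $B'$. Since $u''\ge-1$, we then have $\abs{u'}\ge J/2$ on an interval of length $J/2$ inside $B$. By (\ref{eq: discrepancy}) the block contributes at least $(J^2/8)(\lambda J/4)-2\lambda J^2\ge0$.

Suppose instead that $\abs{u'}\le J$ on $B'$. Let $B''$ be obtained from $B'$ by removing a unit interval at each end. For $x\in B''$, equation (\ref{eq: cgf}) with $z=\pm1$ gives $Ee^{\abs{Y}}\le2e^{J+1}$, so that $E\abs{Y}^3\precsim J^3$. Hence $\abs{u''}+\abs{u'''}\precsim J^3$ on $B''$. Integration by parts and (\ref{eq: discrepancy}) give
\[
\Big|\sum_{W_i\in B''}u''(W_i)-\lambda\int_{B''}u''\Big|\le\lambda J^{-5}\Big(\sup_{B''}\abs{u''}+\int_{B''}\abs{u'''}\Big)\precsim\lambda .
\]
Here $\int_{B''}u''\ge-2J$. The set $B\setminus B''$ holds $O(\lambda J)$ observations, each contributing at least $-1$. The block thus contributes at least $-C\lambda J$, and $\lambda J\simeq N(B)/J$.

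In total the blocks contribute at least $-CN(\abs{x}>R)/J$. Since $N(\abs{x}>R)/J\precsim a_n^{3+(c-1)\epsilon-\zeta}=a_n^{3-\epsilon}$, the first bound in (\ref{eq: two sums}) follows.

\vskip 2mm\noindent{\bf Second Sum:} Let $I$ be an empty cell and $I'$ its middle third. Since $G[-R_0,R_0]\ge1/2$, we have $G\star\varphi_w\ge e^{-3n^2}$ on $[-n,n]$. So $Q_x(I)\le1/2$ for $x\in I'$. On the complement of $I$ we have $\abs{Y}\ge d_n/6$. Therefore
\[
u''+u'^2=EY^2-1/w\ge d_n^2/72-1\ge d_n^2/80\qquad\mbox{on }I'.
\]
At points of $I'$ where $\abs{u'}\le d_n/10$, this forces $u''\ge d_n^2/400$. So $u'$ can only pass upward through $[-d_n/10,d_n/10]$, and these points form an interval of length at most $80/d_n$. Hence $I'$ contains an interval of length $d_n/8$ on which $\abs{u'}\ge d_n/10$. By (\ref{eq: cells}) and Lemma \ref{lem: data}(b), that interval holds $\succsim nd_nx_n^{-c}$ observations. There are at least $L_n/2$ empty cells, so the second sum is $\succsim nx_n^{1-c}d_n^2\succapprox n^\kappa$.
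\end{proof}

We can now rule out small bandwidths. We keep the tail of $G$, replace its centre by the measure of Lemma \ref{lem: centre}, and widen the kernel.

\begin{Lem}\label{lem: bandwidth}
There is a constant $A_1$ such that on $\Omega_n$, for all $h$ with $h^2\le h_n^2-2T^{-2}$ and with $v=1+h^2$,
\[
\int_{\A(v)}e^{\ell(G,v)}\Pi_G(dG)\le Z\exp\{-n^\kappa(\log n)^{-A_1}\}.
\]
\end{Lem}

\begin{proof}
Let $\pi_n=\Lambda_na_n^{-1/2}/n$. Then $n\pi_n$ is negligible and at least one. For an integer $R\in[R_0+r,2R_0]$ let
\[
\A_R=\{G\in\A(v):G(R-r\le\abs{\theta}\le R+r)\le\pi_n\}.
\]
At least $R_0/(4r)$ of these strips are disjoint. By (\ref{eq: tail mass}), for each $G\in\A(v)$ one of them has mass $O(r\Lambda_na_n^{\zeta-1}/n)$, which is less than $\pi_n$. So the sets $\A_R$ cover $\A(v)$.

Fix $R$ and $h'\in\calH_n$. Put $v'=1+h'^2$, so that $v'-v\ge T^{-2}$, and define
\[
\nu=\nu_{R,h'}+2\pi_n(\delta_R+\delta_{-R}),
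\]
where $\delta_x$ is the point mass at $x$. This measure does not depend on $G$. Let $G\in\A_R$. For $x>R$,
\[
\Gin\star\varphi_{v'}(x)\le\pi_n\varphi_{v'}(x-R)+2\varphi_{v'}(x-R+r)\le2\pi_n\varphi_{v'}(x-R),
\]
because $2e^{-r^2/4}\le\pi_n$. The same argument applies for $x<-R$. Hence $(\nu+\Gout)\star\varphi_{v'}\ge G\star\varphi_{v'}$ outside $[-R,R]$. Using (\ref{eq: centre}) for the observations inside $[-R,R]$, we obtain
\[
\ell(\nu+\Gout,v')\ge\sum_{\abs{W_i}>R}\log\frac{G\star\varphi_{v'}}{f_{0W}}(W_i)-n\{\abs{\Gout}-P_0(\abs{W}>R)\}-s_n .
\]
On the other hand, $\int_{\abs{x}>R}G\star\varphi_v\ge\abs{\Gout}-\pi_n-2e^{-r^2/4}$. So (\ref{eq: split}) and Lemma \ref{lem: data}(d) give
\[
\ell(G,v)\le\sum_{\abs{W_i}>R}\log\frac{G\star\varphi_{v}}{f_{0W}}(W_i)-n\{\abs{\Gout}-P_0(\abs{W}>R)\}+s_n .
\]
Subtract, and integrate Lemma \ref{lem: heat} over $w\in[v,v']$. For some constant $A_2$ this yields
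\[
\ell(G,v)\le\ell(\nu+\Gout,v')-n^\kappa(\log n)^{-A_2},\qquad G\in\A_R .
\]

The right side depends on $G$ only through $\Gout$. The atoms of $\nu$ satisfy $\sum_j(\theta_j^2+\log n)\precsim R_0^3\log n$, which is negligible. Lemma \ref{lem: prior} and the independence of $\Gin$ and $\Gout$ therefore give
\[
\int e^{\ell(\nu+\Gout,v')}\Pi_G(dG)\le e^{s_n}Z(h').
\]
Consequently
\[
\int_{\A_R}e^{\ell(G,v)}\Pi_G(dG)\le Z(h')\exp\{s_n-n^\kappa(\log n)^{-A_2}\}
\]
for every $h'\in\calH_n$. By (\ref{eq: h mass}), $\inf_{\calH_n}Z(h')\le e^{s_n}Z$. Summing over the fewer than $n$ values of $R$ proves the lemma with $A_1=A_2+1$.
\end{proof}

\section{Proof of the Main Theorems}\label{sec: proofs}

\noindent{\bf Proof of Theorem \ref{thm: representation}.}
Let $\B(h)$ be the set of all $G$ if $h^2\le h_n^2-2T^{-2}$, and let $\B(h)=\A(1+h^2)^c$ otherwise. Lemmas \ref{lem: denominator}, \ref{lem: regular} and \ref{lem: bandwidth} give
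\begin{equation}\label{eq: bad}
\sup_{h>0}E_0\Big\{1_{\Omega_n}Z^{-1}\int_{\B(h)}e^{\ell(G,1+h^2)}\Pi_G(dG)\Big\}\le1/n .
\end{equation}
Integrating against $P_{0h}$ shows that the expected posterior probability of $\{G\in\B(h)\}$ tends to zero.

Suppose that $G\notin\B(h)$. Then $h^2T^2/2\ge\eta\log T+\log\epsilon_0-1$, which is (\ref{eq: bandwidth}). With $g=G\star\varphi_{1+h^2}$ and $f_W=g/\abs{G}$, we also have
\[
\norm{f_W-f_{0W}}_1\le2\norm{g-f_{0W}}_1\le6H(g)\precapprox n^{(\kappa-1)/2}=e^{-T^2/2},
\]
which is (\ref{eq: fit}). Theorem \ref{thm: suff} now gives the first claim.

For the second claim, note that $\norm{f_X}_p\le1+h^{-1}$ and $\norm{K_T\star f_{0X}}_p\le\norm{K_T}_p\precsim T$ for all $p$. Integrate (\ref{eq: bad}) against the finite measure $(1+h^{-1})P_{0h}(dh)$. This shows that the set $\{G\in\B(h)\}$ contributes $O_P(T/n)$ to $\sup_p\Vert\bar f_X-K_T\star f_{0X}\Vert_p$. Its complement contributes $O(\xi_n)$. \hfill$\Box$

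\vskip 3mm\noindent{\bf Proof of Theorem \ref{thm: upper}.}
By Theorem \ref{thm: representation} it suffices to bound $K_T\star f_{0X}-f_{0X}$. Let $f^\perp=f_{0X}-V_{T/2}\star f_{0X}$. Then $K_T\star f_{0X}-f_{0X}=K_T\star f^\perp-f^\perp$, and $\Vert f^\perp\Vert_\rho\precsim T^{-\eta}$ by (\ref{eq: bias}).

\vskip 2mm\noindent{\bf Case $1<p<\infty$:} By the theorem of M.\ Riesz, the Fourier multipliers $1_{[-S,S]}$ are bounded on $L_p(\rR)$ uniformly in $S$. By (\ref{eq: K}), $\wh K_T$ is an average of such multipliers. So $\Vert K_T\star f^\perp\Vert_p\le C_p\Vert f^\perp\Vert_p$.

\vskip 2mm\noindent{\bf Case $p=1$:} We use $\norm{f}_1\precsim\norm{f}_2+\norm{xf}_2$ and $x(K_T\star f^\perp)=K_T\star(xf^\perp)+(xK_T)\star f^\perp$. Since $\vert\wh K_T\vert\le1$ and $\norm{xK_T}_1\precsim1/D$, we get $\Vert K_T\star f^\perp\Vert_1\precsim\Vert f^\perp\Vert_2+\Vert xf^\perp\Vert_2\precsim T^{-\eta}$.

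\vskip 2mm\noindent{\bf Case $p=\infty$:} Here $\Vert K_T\star f^\perp\Vert_\infty\precsim T^{-\eta}\norm{K_T}_1$, and
\[
\norm{K_T}_1\le\int\min(T,\abs{y}^{-1})\abs{\omega(Dy)}dy\precsim\log(T/D)=\log\log T .
\]
This proves the theorem. \hfill$\Box$

\vskip 3mm\noindent{\bf Proof of Theorem \ref{thm: lower}.}
We adapt the classical construction of a continuous function with large Fourier partial sums (Zygmund, 2002, Chapter VIII). Our version places wave packets at separate locations, with frequencies so closely spaced that one of them resonates for every large $n$.

Let $\chi$ be smooth and nondecreasing, equal to zero on $(-\infty,0]$ and to one on $[1,\infty)$. Put $S_j=j^4$, $y_j=1/j$ and
\[
\psi_j(z)=\chi(z)\chi(2\pi j-z)\sin z,\qquad\Psi_j(x)=S_j^{-\eta}\psi_j\{S_j(x-y_j)\}.
\]
The function $\psi_j$ is odd about $\pi j$, so $\int\Psi_j=0$. The support of $\Psi_j$ is $[y_j,y_j+2\pi j^{-3}]$. For a large fixed $j_0$ the supports with $j\ge j_0$ are disjoint, and $y_j$ is at distance $\succsim j^{-2}$ from all of them except its own. Define
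\[
f_{0X}=\rho\Big/\!\int\rho+\sum_{j\ge j_0}\Psi_j .
\]
The sum is supported in $[0,1]$ and bounded by $j_0^{-4\eta}$. For $j_0$ large, $f_{0X}$ is therefore a density with $f_{0X}\simeq\rho$. Since $\Vert\Psi_j^{(i)}\Vert_\infty\precsim S_j^{i-\eta}$, the series converges in $C^k$, and
\[
\vert\Psi_j^{(k)}(x)-\Psi_j^{(k)}(x')\vert\precsim S_j^{k-\eta}\min(1,S_j\abs{x-x'})\le\abs{x-x'}^{\eta-k}.
\]
At most two terms of the series are nonzero at a given pair $x,x'$. So Conditions \ref{cond: truth} hold, with $\gamma=1$.

Given $n$, choose $j$ with $S_j\le T<S_{j+1}$ and write $S=S_j$. Then $T-S\precsim T^{3/4}=o(D)$. By (\ref{eq: shift}) we may replace $K_T\star f_{0X}$ by $K_S\star f_{0X}$ at a cost of $O(T^{-\eta})$. We evaluate $K_S\star f_{0X}-f_{0X}$ at $y_j$, where every $\Psi_i$ vanishes.

The transform $\wh\rho$ decays faster than any power, so $\norm{K_S\star\rho-\rho}_\infty=o(T^{-\eta})$. The packets with $i\ne j$ lie at distance $\succsim T^{-1/2}$ from $y_j$. Since $DT^{-1/2}\ge T^{1/3}$ and $\omega$ is a Schwartz function, they also contribute $o(T^{-\eta})$. The remaining term is
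\[
(K_S\star\Psi_j)(y_j)=S^{-\eta}\int_0^{2\pi j}\frac{\sin^2z}{\pi z}\,\chi(z)\chi(2\pi j-z)\,\omega(Dz/S)\,dz .
\]
On $[0,S/D]$ we have $\omega(Dz/S)\ge1/2$, and $S/D\le\log T\le2\pi j-1$. The range $z>S/D$ contributes at most $\int_1^\infty\abs{\omega(z)}z^{-1}dz$ in absolute value. The integral is thus at least $(4\pi)^{-1}\log(S/D)-C$. Since $S/D\sim\log T$, we conclude that
\[
(K_T\star f_{0X}-f_{0X})(y_j)\ge(8\pi)^{-1}T^{-\eta}\log\log T
\]
for all large $n$.

This bound dominates the error $M\xi_n$ in Theorem \ref{thm: representation}, which gives the lower bounds for $f_X$ and for $\bar f_X$. The same theorem shows that $\Pi(\Vert f_X-\bar f_X\Vert_\infty\le2M\xi_n\mid\bW)\to1$ in probability. The credible ball therefore has radius at most $2M\xi_n$ with probability tending to one. \hfill$\Box$

\section{Discussion}\label{sec: discussion}

For normal errors and the densities of Conditions \ref{cond: truth}, the conjugate DPMM behaves like a Fourier series estimator with cutoff $\{(1-\kappa)\log n\}^{1/2}$. It is minimax in $L_p$ for all finite $p\ge1$, and in the worst case it loses exactly the factor $\log\log\log n$ in $L_\infty$. This factor is far too small to be seen in practice. Its interest is that no bandwidth prior in the class of Sarkar, et al.\ (2013) removes it, because the bandwidth is set by the tails of the data and not by that prior. It can be removed after sampling. Since $V_{T/2}\star K_T=V_{T/2}$, Theorem \ref{thm: representation} and (\ref{eq: bias}) show that the smoothed draws $V_{T/2}\star f_X$ converge at the rate $\xi_n$ in $L_\infty$.

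Polynomial tails were introduced into this problem as a weak assumption, to be tolerated. In our proof they are the source of the regularization, and the lower bound on the tails is as important as the upper bound. We have not treated lighter tails, densities with zeros, or exponents $c\le3$, for which $\kappa\ge1$ and the argument gives nothing. The proof also uses the normality of the errors, through the heat equation, and of the base measure, through the cost of distant atoms. Other supersmooth errors and heavier-tailed base measures would need a different argument.

\section*{References}

\refmark Arbel, J., Gayraud, G. and Rousseau, J. (2013). Bayesian optimal adaptive estimation using a sieve prior. {\it Scandinavian Journal of Statistics}, 40, 549-570.

\refmark Bariletto, N., Le, D., Rinaldo, A. and Ho, N. (2026). Convergence rates for latent mixing measures in infinite homoscedastic location-scale mixture models. arXiv:2605.06845.

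\refmark Carroll, R. J. and Hall, P. (1988). Optimal rates of convergence for deconvolving a density. {\it Journal of the American Statistical Association}, 83, 1184-1186.

\refmark Donnet, S., Rivoirard, V., Rousseau, J. and Scricciolo, C. (2018). Posterior concentration rates for empirical Bayes procedures with applications to Dirichlet process mixtures. {\it Bernoulli}, 24, 231-256.

\refmark Donoho, D. L. (1988). One-sided inference about functionals of a density. {\it Annals of Statistics}, 16, 1390-1420.

\refmark Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. {\it Annals of Statistics}, 19, 1257-1272.

\refmark Ferguson, T. S. (1973). A Bayesian analysis of some nonparametric problems. {\it Annals of Statistics}, 1, 209-230.

\refmark Gao, F. and van der Vaart, A. W. (2016). Posterior contraction rates for deconvolution of Dirichlet-Laplace mixtures. {\it Electronic Journal of Statistics}, 10, 608-627.

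\refmark Ghosal, S. and van der Vaart, A. W. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. {\it Annals of Statistics}, 29, 1233-1263.

\refmark Hoffmann, M., Rousseau, J. and Schmidt-Hieber, J. (2015). On adaptive posterior concentration rates. {\it Annals of Statistics}, 43, 2259-2295.

\refmark Kim, T. and Sen, B. (2026). Empirical Bayes estimation and inference via smooth nonparametric maximum likelihood. arXiv:2603.27843.

\refmark Kruijer, W., Rousseau, J. and van der Vaart, A. W. (2010). Adaptive Bayesian density estimation with location-scale mixtures. {\it Electronic Journal of Statistics}, 4, 1225-1257.

\refmark Naulet, Z. and Rousseau, J. (2017). Posterior concentration rates for mixtures of normals in random design regression. {\it Electronic Journal of Statistics}, 11, 4065-4102.

\refmark Nguyen, X. (2013). Convergence of latent mixing measures in finite and infinite mixture models. {\it Annals of Statistics}, 41, 370-400.

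\refmark Rousseau, J. and Scricciolo, C. (2024). Wasserstein convergence in Bayesian and frequentist deconvolution models. {\it Annals of Statistics}, 52, 1691-1715.

\refmark Sarkar, A., Pati, D., Mallick, B. K. and Carroll, R. J. (2013). Adaptive posterior convergence rates in Bayesian density deconvolution with supersmooth errors. arXiv:1308.5427.

\refmark Scricciolo, C. (2014). Adaptive Bayesian density estimation in $L^p$-metrics with Pitman-Yor or normalized inverse-Gaussian process kernel mixtures. {\it Bayesian Analysis}, 9, 475-520.

\refmark Stam, A. J. (1959). Some inequalities satisfied by the quantities of information of Fisher and Shannon. {\it Information and Control}, 2, 101-112.

\refmark Wong, W. H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. {\it Annals of Statistics}, 23, 339-362.

\refmark Zygmund, A. (2002). {\it Trigonometric Series}, 3rd edition. Cambridge University Press.

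\section*{Appendix}
\appendix
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

\section{Proof of Theorem \ref{thm: suff}}

Let $S=T-2D$. By (\ref{eq: shift}) it suffices to bound $f_X-K_S\star f_{0X}$, and by interpolation it suffices to do so for $p=1$ and $p=\infty$. We write
\[
f_X-K_S\star f_{0X}=K_S\star(f_X-f_{0X})+(f_X-K_S\star f_X).
\]

\noindent{\bf First Term:} It equals $\check m\star(f_W-f_{0W})$ with $m(t)=e^{t^2/2}\wh K_S(t)$. This function vanishes for $\abs{t}\ge T-D$, so it has size $O\{T^{q+1}e^{(T-D)^2/2}\}$ at scale one. By Lemma \ref{lem: multiplier} and (\ref{eq: fit}), for $p=1,\infty$,
\begin{equation}\label{eq: low}
\norm{K_S\star(f_X-f_{0X})}_p\precsim T^{q+1}(\log n)^Ae^{-TD+D^2/2}=o(T^{-\eta}).
\end{equation}

\noindent{\bf Second Term:} Define $h_*>0$ by $h_*^2T^2/2=\eta\log T-A$. Then $h_*\le1/D$ and $h_*^2TD\to2\eta$. By (\ref{eq: bandwidth}) we can write $f_X=F_*\star\varphi_{h_*^2}$ for a probability measure $F_*$.

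We first bound the local mass of $F_*$. The function $\Theta(y)=D\omega(Dy)^2$ is nonnegative, has bounded integral, and is at least $D/4$ for $\abs{y}\le1/D$. Its transform is supported in $[-2D,2D]$, so $\Theta\star K_S=\Theta$. By (\ref{eq: low}) and the boundedness of $f_{0X}$ we get $\norm{\Theta\star f_X}_\infty\precsim1$. Hence $f_X$ gives mass $O(1/D)$ to every interval of length $3/D$. Since $h_*\le1/D$, it follows that
\begin{equation}\label{eq: local mass}
F_*(I)\precsim1/D\qquad\mbox{for every interval $I$ of length }1/D .
\end{equation}

Now $f_X-K_S\star f_X=\check m_*\star F_*$, where $m_*(t)=\{1-\wh K_S(t)\}e^{-h_*^2t^2/2}$ vanishes for $\abs{t}\le T-3D$. For $\abs{t}=T+Dz$ with $z\ge-3$,
\[
h_*^2\abs{t}+h_*\precsim(4+z)/D,\qquad h_*^2t^2/2\ge\eta\log T-A+h_*^2TDz .
\]
Therefore $\vert m_*^{(j)}(t)\vert\precsim D^{-j}T^{-\eta}(4+z)^je^{-\eta z}$ for $j\le q$, so $m_*$ has size $O(T^{-\eta})$ at scale $D$. Lemma \ref{lem: multiplier} gives
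\[
\abs{\check m_*(y)}\precsim T^{-\eta}D(1+D\abs{y})^{-q}.
\]
Thus $\norm{\check m_*\star F_*}_1\le\norm{\check m_*}_1\precsim T^{-\eta}$. Summing over intervals of length $1/D$ and using (\ref{eq: local mass}) also gives $\norm{\check m_*\star F_*}_\infty\precsim T^{-\eta}$. Together with (\ref{eq: low}), this proves the theorem. \hfill$\Box$

\end{document}
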